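# Exact Layer-wise Training Can Stall Forever in Affine Flows with One Active Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine normalizing flow can be trained one block at a time, always appending the rotation and coupling that reduce the maximum likelihood loss the most. We show that this can fail even when every step is solved exactly, on the population loss and with unconstrained scale and shift functions. We consider blocks with one active dimension in $\mathbb R^D$, $D\ge2$. For every $\varepsilon>0$ we construct a positive continuous density, smooth if $D=2$, on which two jointly chosen blocks reach loss at most $\varepsilon$. Layer-wise training has a unique optimal direction at every step, yet all its blocks together improve the loss by at most $\varepsilon$. At every depth, the model stays at total variation distance at least $1-2\varepsilon$ from the data. Densities on which the same training stalls also lie arbitrarily close to every finite Gaussian mixture.

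## 1 Introduction

Affine coupling flows [4] transport data to a normal distribution through a sequence of simple invertible blocks. Draxler et al. [5] determined the best single block for a given rotation, together with the loss that it removes. Maximizing this improvement over the rotation and repeating gives a layer-wise training algorithm. In their experiments, deep flows trained in this way were overtaken by flows trained end-to-end.

Such a gap could come from finite samples, from the search over rotations, or from too few blocks. We show that it can persist when all three causes are removed. All results concern blocks with one active dimension and unconstrained scale and shift functions. This includes the planar setting of the examples in [5]. Our contributions are:

- We prove that a rapidly modulated, sufficiently regular density can be perturbed slightly so that exact layer-wise training never recovers the loss due to the modulation (Section 3.3). No ties or suboptimal choices are involved.
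- The proof inserts into the data a ripple that controls one chosen training step and is ignored by all earlier steps (Sections 3.4 and 3.5).
- We obtain a density that two blocks fit almost perfectly, while the layer-wise models never leave a small neighbourhood of the untrained model (Section 4).
- We show that stalling occurs arbitrarily close to every sufficiently regular density, including the normal distribution (Section 4).

The latent codes do converge weakly whenever the initial loss is finite (Section 3.2). In general, this cannot be improved to convergence in Kullback–Leibler (KL) divergence or total variation, nor to weak convergence of the generated samples.

## 2 Related Work

Affine coupling flows are universal in the weak sense [14], and three blocks suffice in Wasserstein distance [11]. These constructions choose all blocks jointly.

For block-by-block training, [6] gives a convergence rate for the part of the loss that is determined by mean and covariance. The closest result to ours is [7]. It shows that the normal distribution is the only positive continuous density that no affine block improves, and that the attainable improvement tends to zero under iterative training. Convergence in KL divergence is left open there. We answer this question negatively for the unconstrained blocks of [5]. The bi-Lipschitz blocks used in [7] are not covered.

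Weak convergence is also the usual guarantee for related greedy schemes, such as projection pursuit [10], Gaussianization [3] and lazy maps [2].

Our proof borrows several classical ideas. Adding ever faster oscillations goes back to Nash [12]. We also use two-scale averaging [1], non-stationary phase [13], and the parameter count from Hilbert's thirteenth problem [9].

## 3 Exact Layer-wise Training

### 3.1 Architecture

Let $D\ge 2$, let $\mathcal N$ be the standard normal density, and write $\mathcal L(g)=\mathcal D_{\rm KL}(g\|\mathcal N)$. With one active dimension, a rotation matters only through its active direction. This is a unit vector $v$, which we identify with $-v$. Write $x=p+av$, where $p=\Pi_vx$ is the projection onto $v^\perp$. A block is a map
$$p+av\mapsto p+\big(e^{s(p)}a+t(p)\big)v .$$
We have undone the rotation after the coupling. This does not change the represented densities, because $\mathcal N$ is rotation invariant.

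The *line moments* of a positive function $g$ are $I_k(p)=\int a^kg(p+av)\,da$ for $k=0,1,2$. Put $m=I_1/I_0$ and $\sigma^2=I_2/I_0-m^2$. By [5, Lemma 1 and Theorem 1], the optimal block in direction $v$ is
$$T_{g,v}(p+av)=p+\frac{a-m(p)}{\sigma(p)}\,v ,$$
and it reduces $\mathcal L(g)$ by the *gain*
$$\Delta_g(v)=\int_{v^\perp}\Psi\,dp,\qquad \Psi=\tfrac12\big(I_2-I_0-I_0\log\sigma^2\big).\tag{1}$$
We write $\Psi[h]$ for this integrand when the function on the line is $h$.

*Exact layer-wise training* is Algorithm 2 of [5] with both optimizations solved exactly. Starting from $\mu_0=\mu$, it sets
$$v_n\in\arg\max_v\Delta_{\mu_{n-1}}(v),\qquad T_n=T_{\mu_{n-1},v_n},\qquad \mu_n=(T_n)_\sharp\mu_{n-1}.$$
Let $\Delta_n$ be the gain of step $n$, and let $\Phi_n=T_n\circ\dots\circ T_1$. The model after $n$ steps is $\nu_n=(\Phi_n^{-1})_\sharp\mathcal N$. Its loss is
$$\mathcal D_{\rm KL}(\mu\|\nu_n)=\mathcal L(\mu_n)=\mathcal L(\mu)-\sum_{j\le n}\Delta_j .\tag{2}$$

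### 3.2 Convergence of the Latent Codes

The following is a quantitative form of the fixed point characterization in [7]; see also [8].

**Lemma 1 (Small gains).** *Let $g$ be a positive density with finite second moments, and let $\Delta^*=\sup_v\Delta_g(v)$. With an absolute constant $C$, its characteristic function satisfies*
$$|\hat g(\xi)-e^{-|\xi|^2/2}|\le C(1+|\xi|)\big(\sqrt{\Delta^*}+\Delta^*\big).$$

The proof is in Appendix A.1. If $\mathcal L(\mu)<\infty$, then (2) forces $\Delta_n\to0$, so $\mu_n\to\mathcal N$ weakly.

### 3.3 Bound on the Total Improvement

A positive smooth density $g$ is *tame* if $|x|$ and all derivatives of $\log g$ of order at least one lie in $L^q(g)$ for every $q<\infty$. Finite Gaussian mixtures are tame.

A *profile* is a positive smooth function $F(x,\varphi)$ that is $2\pi$-periodic in $\varphi$ and Schwartz in $x$, uniformly in $\varphi$. We write $\langle\cdot\rangle$ for the average over the periodic variable. The *mean* $\rho=\langle F\rangle$ is required to be a probability density.

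**Theorem 1 (A modulation that is never learnt).** *Let $F$ be a profile with mean $\rho$. Let $\psi:\mathbb R^D\to\mathbb R$ be real-analytic with $\partial_w\psi\not\equiv0$ for every direction $w$. Assume that the densities $g_N\propto F(x,N\psi(x))$ are tame. Then for every $\varepsilon>0$ and all large $N\in\mathbb N$ there is a positive continuous density $\mu$, of class $C^\infty$ if $D=2$, such that:*

1. *$|\mu/g_N-1|\le\varepsilon$ everywhere.*
2. *Every step of exact layer-wise training on $\mu$ has exactly one optimal direction.*
3. *$\sum_{n\ge1}\Delta_n\le\mathcal L(\rho)+\varepsilon$.*
4. *$d_{\rm TV}(\nu_n,\rho)\le\sqrt{\mathcal L(\rho)/2}+\varepsilon$ for all $n$.*

The density $g_N$ consists of thin curved stripes, and moments along straight lines see little more than their mean $\rho$. For fixed $N$, however, the stripes remain slightly visible, and infinitely many steps could exploit this.

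We therefore add a faint and much faster ripple. The optimal block reacts by moving neighbouring lines back and forth over more than the width of a stripe. This cuts the stripes into finer ones, which the next ripple cuts again. The next two sections make this precise, and Appendix A.6 completes the proof.

### 3.4 Steering a Single Step

Put $\|g\|=\sup_x(1+|x|)^{4D}|g(x)|$. Appendix A.2 shows that optimal blocks preserve tameness and that $\Delta_g$ is smooth for tame $g$. It also gives a constant $\Lambda$, depending only on an upper bound for $\|g\|$, such that
$$|\tilde g-g|\le\eta g,\quad\eta\le\tfrac12\quad\Longrightarrow\quad\sup_v|\Delta_{\tilde g}(v)-\Delta_g(v)|\le\Lambda\eta.\tag{3}$$
A sequence indexed by $M$ is *negligible* if it is $O(M^{-A})$ for every $A$.

Let $f$ be tame, and let $f_j$ be its image after $j$ training steps. We call $f$ *$n$-stable* if each of the first $n$ steps has a unique maximizer $v_j$, with nondegenerate Hessian. The *margin* of step $j$ at a direction $w$ is
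$$\Gamma_j(w)=\Delta_{f_{j-1}}(v_j)-\Delta_{f_{j-1}}(w).$$
A sequence of $n$-stable densities has *uniform margins* if, for each $\delta>0$, the margins at distance at least $\delta$ from $v_j$ are eventually bounded below by a positive constant.

Let $J_j(x)$ be the Jacobian of $T_n\circ\dots\circ T_j$ at the preimage of $x$. With $\Lambda$ valid for $f_0,\dots,f_n$, define the *budget*
$$B_f(x,\xi)=\min\Big(\{\tfrac12\}\cup\{\Gamma_j(w)/\Lambda:\ 1\le j\le n,\ |w|=1,\ \xi\cdot J_j(x)w=0\}\Big).$$
It is positive exactly when $\xi\cdot J_j(x)v_j\ne0$ for all $j\le n$.

Fix a direction $v$ and put $\psi_v(x)=|\Pi_vx|^2/2$. A *decoy* is a sequence
$$u_M(x)=b(x)\cos\big(M\psi_v(x)+a\,p\cdot e_M\big).$$
Here $e_M\in v^\perp$ is bounded. The amplitude $b\ge0$ is smooth, has compact support in $\{p\neq0\}$, and satisfies
$$b(x)/f_n(x)<B_f(x,\Pi_vx)\quad\text{on }\operatorname{supp}b.\tag{4}$$
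Let $f^M$ be the normalization of $(\Phi_n^{-1})_\sharp(f_n+u_M)$. We now restart training from $f^M$.

**Lemma 2 (Earlier steps ignore a decoy).** *For large $M$, the densities $f^M$ are tame and $n$-stable, with uniform margins. Their first $n$ blocks differ from those of $f$ negligibly in $C^1_{\rm loc}$. For $j\le n$, the density $f^M_j$ differs negligibly, in every Schwartz seminorm, from the pull-back of $f_n+u_M$ by $T_n\circ\dots\circ T_{j+1}$.*

Directions tilted by $c/M$ from $v$ do see the decoy. Their limiting gain is
$$G(c)=\int\Big\langle\Psi\big[a\mapsto f_n(p+av)+b(p+av)\cos(\varphi+a\,p\cdot c)\big]\Big\rangle dp,\qquad c\in v^\perp .$$
Let $\tilde m(p,\varphi)$ and $\tilde\sigma(p,\varphi)$ be the mean and standard deviation of $f_n+b\cos\varphi$ on the line over $p$. Define the profile
$$F^+(p+av,\varphi)=\tilde\sigma\cdot(f_n+b\cos\varphi)\big(p+(\tilde m+\tilde\sigma a)v\big).\tag{5}$$

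**Lemma 3 (The next step follows the decoy).** *Assume that $G$ has a unique and nondegenerate maximum at $0$, and that $G(0)>\max\Delta_{f_n}$. Then $e_M\to0$ can be chosen so that $f^M$ is $(n+1)$-stable for large $M$, and:*

1. *The direction of step $n+1$ differs negligibly from $v$, and its gain tends to $G(0)$. Its block differs from $T_{f_n+u_M,v}$ negligibly in $C^1_{\rm loc}$.*
2. *For each $\delta>0$, its margins at distance at least $\delta/M$ from $v$ are eventually bounded below by a positive constant.*
3. *$\|f^M_{n+1}\|$ is bounded, and $f^M_{n+1}-F^+(\cdot,M\psi_v)\to0$ uniformly.*

Appendices A.3 and A.4 contain the proofs.

### 3.5 From One Layer to the Next

Each decoy must move lines by more than the previous wavelength. Its amplitude must therefore be fixed before the previous frequency. For this reason the induction runs over sequences of densities.

A density is *flow-free* on an open set if on no nonempty open subset it is proportional to the density of a finite flow with smooth $s,t$.

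Consider tame $n$-stable densities $f^N$, a profile $F$ with mean $\rho$, a real-analytic $\psi$ and a direction $v$. A point $x$ is *good* if, for some $\varphi$, there are $\beta>0$ and a neighbourhood $U$ of $(x,\Pi_vx,\varphi)$ such that, for large $N$,
$$B_{f^N}(x',\xi')\ge\beta\quad\text{whenever }(x',\xi',N\psi(x')\bmod2\pi)\in U.$$
These data form an *$n$-stage* if the following hold.

- **(S1)** The margins are uniform, and the norms $\|f_j^N\|$, $j\le n$, are bounded. The maps $\Phi_n^N$ are locally bounded, uniformly in $N$.
- **(S2)** $f_n^N-F(\cdot,N\psi)\to0$ uniformly.
- **(S3)** $\partial_v\psi\not\equiv0$ and $\limsup_N\max\Delta_{f_n^N}\le\Delta_\rho(v)$.
- **(S4)** Each $f^N$ is flow-free outside a compact set, and $(T_{\rho,v})_\sharp\rho\ne\mathcal N$.
- **(S5)** Good points exist. Almost every line parallel to $v$ on which $F$ depends on $\varphi$ contains one. If $D=2$, almost every line parallel to $v$ contains a good point with a neighbourhood that avoids $\Phi_n^N(\{|x|\le n\})$ for large $N$.

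**Lemma 4 (One more layer).** *Given an $n$-stage and $\eta>0$, the following holds for $f=f^N$ whenever $N$ is large. There is an $(n+1)$-stage, with mean $\rho^+$, whose first $n$ blocks converge to those of $f$ in $C^1_{\rm loc}$. Its members $f^+$ of large index satisfy:*

1. *$|f^+/f-1|\le\eta$. If $D=2$, this ratio is constant on $\{|x|\le n\}$.*
2. *$\|f_j^+-f_j\|\le\eta$ and $\sup|\Delta_{f_j^+}-\Delta_{f_j}|\le\eta$ for $j\le n$.*
3. *$\max\Delta_{f_n^+}+\mathcal L(\rho^+)\le\mathcal L(\rho)+\eta$.*
4. *$\|(T^+_{n+1})_\sharp\rho-\rho^+\|_{L^1}<\eta$.*

The proof is in Appendix A.5.

## 4 Layer-wise versus End-to-End Learning

*Example 1.* Take $\zeta,\delta\in(0,1)$ and a smooth $2\pi$-periodic function $q$. Set
$$\psi(x)=x_2-\delta\sum_{i\ne2}\sin x_i,\qquad F(x,\varphi)=\frac1\zeta\,\mathcal N\Big(\frac{x_1-q(\varphi)}\zeta,\ \psi(x),\ x_3,\dots,x_D\Big).$$
Then $g_N=F(\cdot,N\psi)$ is exactly the density of a flow with two blocks. The first replaces $x_2$ by $\psi(x)$, and the second replaces $x_1$ by $(x_1-q(Nx_2))/\zeta$. For small $\zeta$, the mass of $g_N$ lies near a folded surface. For suitable $q$ and small $\delta$, the mean $\rho$ is nevertheless almost standard normal.

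**Corollary 1 (Two blocks beat infinitely many).** *Let $D\ge2$ and $0<\varepsilon<1/4$. There is a positive continuous density $\mu$ with Gaussian tails, smooth if $D=2$, with the following properties for blocks with one active dimension.*

1. *A flow with two smooth blocks has loss at most $\varepsilon$.*
2. *Exact layer-wise training has a unique optimal direction at every step, and $\sum_n\Delta_n\le\varepsilon$.*
3. *$d_{\rm TV}(\nu_n,\mathcal N)\le\varepsilon$ for all $n$, whereas $d_{\rm TV}(\mu,\mathcal N)\ge1-\varepsilon$.*

*Consequently no subsequence of $\nu_n$ converges weakly to $\mu$, and for all $n$,*
$$d_{\rm TV}(\mu,\nu_n)\ge1-2\varepsilon,\qquad \mathcal D_{\rm KL}(\mu\|\nu_n)\ge\log\frac1{4\varepsilon}.$$

The number two is optimal. If one block reaches loss $\varepsilon$, then so does the first layer-wise step.

**Corollary 2 (Stalling near every tame density).** *Let $f$ be tame and $0<\eta<1$. There is a positive continuous density $\mu$, smooth if $D=2$, with $|\mu/f-1|\le\eta$, on which exact layer-wise training has unique optimal directions and*
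$$\mathcal D_{\rm KL}(\mu\|\nu_n)\ge\eta^2/5\quad\text{for all }n.$$

The order $\eta^2$ is optimal, since for $f=\mathcal N$ the initial loss is at most $\eta^2$. Both corollaries are proved in Appendix A.7.

## 5 Conclusion

With one active dimension, optimal blocks need not add up to a good flow, even at infinite depth. The gains vanish and the latent codes converge weakly to the normal distribution, while the model stays almost singular to the data. A vanishing gain therefore does not certify a small loss.

The missed structure lives on fine scales, and the optimal blocks in our examples have very large derivatives. Our proof does not cover blocks with bounded Lipschitz constants, random rotations, or several active dimensions.

## A Proofs

### A.1 Proof of Lemma 1

Let $\delta=C(\sqrt{\Delta^*}+\Delta^*)$. With $\ell=\sigma^2-1-\log\sigma^2$, we have $|\sigma^2-1|\le C(\sqrt\ell+\ell)$. Hence (1) gives $\mathbb E|m|\le\delta$ and $\mathbb E|m^2+\sigma^2-1|\le\delta$ in every direction. For $v\perp\xi$, this implies
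$$|\partial_v\hat g(\xi)|\le\delta,\qquad|\partial_v^2\hat g(\xi)+\hat g(\xi)|\le\delta.$$
Use polar coordinates $(r,\theta)$ in a plane containing $\xi$, and let $k(r)$ be the circular average of $\hat g$. The first bound gives $|\hat g-k|\le\pi r\delta$. Since $\partial_v^2=r^{-1}\partial_r+r^{-2}\partial_\theta^2$, the second gives $|k'/r+k|\le\delta$. With $k(0)=1$, this yields $|k-e^{-r^2/2}|\le\delta$. □

### A.2 Tools

When directions $w_N$ converge to $w$, we identify $w_N^\perp$ with $w^\perp$ by rotations tending to the identity.

**(T1) Bounded densities.** Suppose that $\|g\|\le K$. Then $\sigma^2\ge I_0^2/(12K^2)$ and $I_0\sigma^2\le I_2\le C$. With Hölder's inequality for $I_2$, we get
$$I_0+I_2+I_0|\log\sigma^2|\le C\,I_0^{1/4}(1+|p|)^{-D}.\tag{6}$$
Where $I_0\ge\iota$, the quantities $m,\sigma^{\pm1},\Psi$ are bounded Lipschitz functions of the line moments, with constants polynomial in $1/\iota$.

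By dominated convergence, two norm-bounded sequences whose line moments differ by $o(1)$ for almost every $p$ have gains that differ by $o(1)$. In particular, $\Delta_g$ is continuous when $g$ is.

If $|\tilde g-g|\le\eta g$, then $I_0$, $I_2$ and $I_0\sigma^2=\min_c\int(a-c)^2g\,da$ change by factors in $[1-\eta,1+\eta]$. Together with (6), this proves (3).

**(T2) Averaging.** Let $\lambda_N\to\infty$, and let $\Theta_N\to\Theta$ in $C^2_{\rm loc}$ on an interval, with $\Theta$ real-analytic and nonconstant. Let $H(a,\vartheta)$ be continuous, periodic in $\vartheta$ and dominated by an integrable function of $a$. Then, for any constants $\vartheta_N$,
$$\int H(a,\lambda_N\Theta_N(a)+\vartheta_N)\,da\to\int\langle H(a,\cdot)\rangle\,da .$$
To see this, discard the tails and small neighbourhoods of the zeros of $\Theta'$. Approximate $H$ by a trigonometric polynomial with smooth coefficients and integrate by parts.

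This applies to the phase $M\psi_v$ along directions $w_M\to w$ with $\lambda_M=M|\Pi_vw_M|\to\infty$. On a line $x+aw_M$, the phase equals a constant plus
$$\lambda_M\big(a\,\Pi_vx\cdot\omega_M+\tfrac12a^2|\Pi_vw_M|\big),\qquad\omega_M=\Pi_vw_M/|\Pi_vw_M| .$$
Along a subsequence on which $\omega_M$ converges, the bracket has a nonconstant limit on almost every line, even if $w=v$.

**(T3) Tameness.** Call tame densities $g_M$ *moderate* if each $L^q$ norm in the definition of tameness grows at most polynomially in $M$.

*If $g$ is tame, then $g$ is Schwartz, $\Delta_g$ is smooth and $(T_{g,v})_\sharp g$ is tame. For a moderate sequence, the Schwartz seminorms and the derivatives of the gain grow at most polynomially. The images are moderate, uniformly in $v$.*

Each $\partial^\alpha g/g$ is a polynomial in derivatives of $\log g$. Thus all $x^{\alpha'}\partial^\alpha g$ are integrable, and Sobolev embedding shows that $g$ is Schwartz.

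Now let $\partial^\alpha$ denote derivatives in $p$ and in the rotation that defines $v$. Each $\partial^\alpha I_k/I_0$ is the conditional expectation, given $p$, of a polynomial in $x$ and derivatives of $\log g$. By Jensen's inequality it lies in every $L^q(g)$. All derivatives of $m$ and $\sigma^2$ are polynomials in these ratios. The Cramér–Rao inequality gives
$$\sigma^{-2}\le\mathbb E[(\partial_a\log g)^2\mid p].$$
So $m$, $\sigma^{\pm1}$, $\log\sigma$ and all their derivatives lie in every $L^q(g)$. This bounds all derivatives of (1).

After the block, the active coordinate is $a'=(a-m)/\sigma$ and the log-density is $\log g+\log\sigma$. The new coordinate derivatives are $\sigma\partial_a$ and $\partial_p+(\partial_pm+a'\partial_p\sigma)\partial_a$. Hölder's inequality shows that the image is tame. Each bound above is polynomial in finitely many of the original norms.

We also use *interpolation*. A sequence that is negligible in $L^1$ or $L^\infty$, and whose Schwartz seminorms grow at most polynomially, is negligible in all these seminorms. This follows from the Gagliardo–Nirenberg inequalities, as does the local version for $C^k$ norms.

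**(T4) Negligible changes.** *Let $g_M,\tilde g_M$ be moderate and norm-bounded, with $\tilde g_M$ locally uniformly bounded below. Suppose that their line moments differ negligibly, uniformly in $p$ and in directions near $v$. Then their gains differ negligibly in $C^2$ near $v$. If $v_M-v$ is negligible, then $T_{g_M,v_M}$ and $T_{\tilde g_M,v}$ differ negligibly in $C^1_{\rm loc}$, and the two images of $g_M$ differ negligibly in $L^1$.*

Fix $A$. By (6), lines with $I_0<M^{-A}$ contribute $O(M^{-A/4})$ to the gain and to the mass. The other lines form a set of polynomial volume, on which $m,\sigma^{\pm1},\Psi$ are polynomially bounded and differ negligibly by (T1). Since $A$ is arbitrary, the gains differ negligibly. Interpolation gives the claim in $C^2$.

A rotation by a negligible angle changes a moderate sequence negligibly, so we may take $v_M=v$. The claim on the blocks then follows by local interpolation. On the lines with $I_0\ge M^{-A}$, the two blocks differ by an affine map whose coefficients are negligibly close to those of the identity. The polynomial Schwartz bounds on $g_M$ give the claim in $L^1$.

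**(T5) Flow-free densities.** *Given countably many positive smooth functions $g$, there is $h\in C_b^\infty$, with $\sup|h|$ arbitrarily small, such that every $(1+h)g$ is flow-free on $\mathbb R^D$.*

Fix a point and a depth $L$. The $k$-jet at this point of a multiple of a flow density is a smooth function of $O(Lk^{D-1})$ parameters. These are the multiple, the rotations and the Taylor coefficients of the functions $s,t$. The space of all $k$-jets has dimension of order $k^D$. For large $k$, the attainable jets therefore form a $\sigma$-compact null set, which is meagre.

The map from $h$ to the jet of $(1+h)g$ is continuous, affine and onto. So the offending $h$ form a meagre subset of the Fréchet space $C_b^\infty$. Apply Baire's theorem to all $g$, all $L$ and all rational points.

### A.3 Proof of Lemma 2

Since $\nabla\psi_v\ne0$ on $\operatorname{supp}b$, the integral of $u_M$ is negligible. Normalization can therefore be absorbed in the errors.

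Let $u_{j,M}$ be the pull-back of $u_M$ by $T_n\circ\dots\circ T_{j+1}$. It has fixed compact support and polynomially growing derivatives. Ratios of densities are preserved under transport, so $|u_{j,M}|\le f_j/2$. Thus $f_j+u_{j,M}$ is moderate and norm-bounded.

We show by induction on $j$ that $f_j^M$ is moderate and differs negligibly from $f_j+u_{j,M}$. This holds for $j=0$. Assume it for $j-1$. The derivative of the pulled-back phase in direction $w$ is $\Pi_vx\cdot J_j(x)w$. Let $S_w$ be the compact set of $x\in\operatorname{supp}b$ at which it vanishes.

*Directions near $v_j$.* By (4), $S_{v_j}$ is empty. Repeated integration by parts shows that the line moments of $u_{j-1,M}$ are negligible, uniformly for directions near $v_j$. By (T4), the gains of $f^M_{j-1}$ and $f_{j-1}$ differ negligibly in $C^2$ there.

*Directions near $w\ne v_j$.* By (4), $\Lambda b/f_n<\Gamma_j(w)$ on $S_w$. A smooth cutoff splits $b$ into two parts. The first is at most $\eta f_n$, with $\eta\le1/2$ and $\Lambda\eta<\Gamma_j(w)$. The second has support disjoint from $S_w$, so its line moments are negligible for directions near $w$. By (3) and (T1), the gain of $f^M_{j-1}$ near $w$ stays a fixed amount below $\Delta_{f_{j-1}}(v_j)$.

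By compactness, step $j$ has uniform margins and a unique nondegenerate maximizer, negligibly close to $v_j$. Now (T4) gives the claim on the blocks. It also shows that $f_j^M-(f_j+u_{j,M})$ is negligible in $L^1$. Both terms are moderate, the first by (T3), and interpolation completes the induction. □

### A.4 Proof of Lemma 3

First consider $f_n+u_M$, with $e_M$ replaced by a free parameter $e$. Tilt the lines by the rotation $R=\exp\big((cv^\top-vc^\top)/M\big)$. The function
$$M\psi_v(R(p+av))-M\psi_v(p)$$
is smooth in $(p,a,c,1/M)$ and equals $a\,p\cdot c$ at $1/M=0$. Hence
$$\Delta_{f_n+u_M}(Rv)-\Delta_{f_n}(Rv)=\int H\big(p,M|p|^2/2,c,e,1/M\big)\,dp,$$
where $H$ is smooth, periodic in its second argument and compactly supported in $p$. Apply (T2) to $H$ and to its derivatives in $(c,e)$. This gives
$$\Delta_{f_n+u_M}(Rv)\to G(c+e)\quad\text{in }C^2_{\rm loc}.$$
Since $\nabla G$ has a nondegenerate zero at $0$, there are $e_M\to0$ for which $c=0$ is an exact critical point.

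Along directions with $M|\Pi_vw_M|\to\infty$, (T2) and (T1) show that the limit superior of the gain is at most $\max\Delta_{f_n}<G(0)$. So $v$ is the unique maximizer, with the margins of item 2. The Hessian in $c$ is uniformly negative definite near $0$.

Lemma 2, (T1) and (T4) transfer these facts to $f_n^M$. This proves stability and items 1 and 2. With interpolation, they also show that $f^M_{n+1}$ differs negligibly from the image of $f_n+u_M$ under $T_{f_n+u_M,v}$.

Outside a compact set of $p$, this image equals both $(T_{f_n,v})_\sharp f_n$ and $F^+$. Inside that set, $m$ and $\sigma^{\pm1}$ are bounded. Since $e_M\to0$, they differ uniformly by $o(1)$ from $\tilde m$ and $\tilde\sigma^{\pm1}$ at $\varphi=M\psi_v(p)$. Item 3 follows. □

### A.5 Proof of Lemma 4

Write $g_N=f_n^N$ and $\rho'=(T_{\rho,v})_\sharp\rho$. By (S3), $\psi$ is nonconstant on almost every line parallel to $v$. On these lines, (S2) and (T2) show that the moments of $g_N$ converge to those of $\rho$. Thus $\Delta_{g_N}(v)\to\Delta_\rho(v)$. For $p$ in a compact set, the quantities $m,\sigma^{\pm1},1/I_0$ of $g_N$ are bounded uniformly in large $N$.

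**Step 0: A generic direction.** For $x,w\ne0$, the function $v\mapsto\Pi_vx\cdot w$ is analytic and not identically zero. By Fubini's theorem, almost every direction $v$ satisfies
$$B_{f^N}(x,\Pi_vx)>0\quad\text{for almost every }x.\tag{7}$$
For each $N$, rotate the coordinates by an angle $o(1/N)$ so that our $v$ satisfies (7). This preserves (S2), the good points and all limits below. We suppress it in the notation.

**Step 1: Placing the decoy.** Put $z=(a-m)/\sigma$ and $z'=(a'-m)/\sigma$, using the moments of $g_N$, and let
$$Q(a,a')=zz'+\tfrac12(z^2-1)(z'^2-1).$$
On the diagonal, $Q=(z^4+1)/2\ge1/2$.

Let $\Omega$ be the nonempty open set of $p\ne0$ whose line contains a good point. Given $\eta_0>0$, choose a nonempty finite family of disjoint closed cubes $P_l\subset\Omega$ with
$$\int_{\Omega\setminus\bigcup P_l}(1+|p|)^{-D}dp<\eta_0.\tag{8}$$
Take the cubes small enough that there are intervals $A_l$ and arcs $W_l$ with the following properties for $p\in P_l$ and large $N$:

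- $B_{f^N}(p+av,p)$ is bounded below by a positive constant when $a\in A_l$ and $N\psi(p+av)\in W_l$.
- $Q\ge1/4$ on $A_l\times A_l$, and $|A_l|\le\sigma/2$.

If $D=2$, use the good points from the last part of (S5), so that the boxes $P_l+A_lv$ avoid $\Phi_n^N(\{|x|\le n\})$. Also include one *far cube*, whose strip $P_l+\mathbb Rv$ has distance at least one from $\Phi_n^N(\{|x|\le n+1\})$. This is possible by (S1), because $\Omega$ has full measure.

Let $b_0(x,\varphi)\ge0$ be smooth and positive exactly on the interiors of the sets $(P_l+A_lv)\times W_l$. Set
$$b_N(x)=\tau\,b_0(x,N\psi(x)).$$
Condition (4) holds for all small $\tau>0$, uniformly in large $N$. Below, $\approx$ means that the error tends to zero when first $N\to\infty$, then $\tau\to0$, and then $\eta_0\to0$.

**Step 2: The decoy wins.** For a perturbation $u$ on one line, the second-order term of $\Psi[g_N+u]$ is
$$\frac1{2I_0}\Big[\Big(\int zu\,da\Big)^2+\frac12\Big(\int(z^2-1)u\,da\Big)^2\Big].$$
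The first-order term vanishes on averaging over $\varphi$. Therefore
$$G(c)=\Delta_{g_N}(v)+\int\frac{1}{4I_0}\iint b_N(a)b_N(a')\,Q(a,a')\cos\big((a-a')p\cdot c\big)\,da\,da'\,dp+E(c).$$
The remainder $E$ is even. It is $O(\tau^3)$ together with two derivatives, uniformly in $c$ and $N$. So $|E(c)-E(0)|\le C\tau^3\min(|c|^2,1)$.

By (T2) and Egorov's theorem, $\int b_N\,da\ge\kappa\tau$ for large $N$ on a fixed set of $p$ of positive measure. Here and below, $\kappa>0$ is independent of $N$ and $\tau$. For $\omega\ne0$ and fixed $a'$, the set of $a\in A_l$ with
$$1-\cos\omega(a-a')<\iota\min(\omega^2,1)$$
has length $O(\sqrt\iota)$. Take $\iota$ small, use $b_N\le C\tau$, and integrate over that set of $p$ with $\omega=p\cdot c$. For small $\tau$ we obtain
$$G(0)-G(c)\ge\kappa\tau^2\min(|c|^2,1),\qquad\kappa\tau^2\le G(0)-\Delta_{g_N}(v)\le C\tau^2 .$$
By (S3), $G(0)>\max\Delta_{g_N}$ for large $N$. Hence Lemmas 2 and 3 apply. They give a sequence indexed by $M$ that satisfies (S1) and (S2) for $n+1$, with phase $\psi_v$ and the profile $F_N^+$ from (5).

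Since $b_N/g_N\le C\tau$ uniformly in $N$, items 1 and 2 follow from Lemma 2 and (3). Moreover, $G(0)\approx\Delta_\rho(v)$.

**Step 3: The old stripes are averaged out.** Fix $p$ in the interior of a cube such that $\Theta(a)=\psi(p+av)$ is nonconstant. The line moments of $g_N$ and $b_N$ converge. So $\tilde m$ and $\tilde\sigma$ converge, smoothly in $\varphi$, to the analytic functions $\tilde m_\infty,\tilde\sigma_\infty$ that belong to $\rho+\tau\langle b_0\rangle\cos\varphi$. Let $F_\infty^+$ be the corresponding function (5), and put
$$y_N(a,\varphi)=\tilde m+\tilde\sigma a,\qquad y_\infty(a,\varphi)=\tilde m_\infty+\tilde\sigma_\infty a.$$
If $\tilde m_\infty$ is constant in $\varphi$, then $\langle b_0\rangle$ and $\rho$ have equal means on the line. Their variances differ because $|A_l|\le\sigma/2$, so $\tilde\sigma_\infty$ is nonconstant. In either case, $y_\infty(a,\cdot)$ is nonconstant for all but at most one $a$. The same argument applies to $y_N$ on every line where $b_N\not\equiv0$.

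The difference $F_N^+-F_\infty^+$ is, up to a uniform and dominated $o(1)$, a continuous function of $(a,\varphi,N\Theta(y_N))$ with mean zero in its last argument. Applying (T2) in the variable $\varphi$ gives
$$\rho_N^+:=\langle F_N^+\rangle\to\langle F_\infty^+\rangle\quad\text{for almost every }a.\tag{9}$$
We also claim that, for $k=0,1,2$,
$$\sup_{\varphi,\omega\in\mathbb R}\Big|\int a^k(F_N^+-F_\infty^+)(p+av,\varphi+\omega a)\,da\Big|\to0.\tag{10}$$
It suffices to consider sequences with $\varphi_N\to\varphi$ in two cases.

- Suppose $\omega_N\to\omega\in\mathbb R$. The phase $\Theta(y_N(a,\varphi_N+\omega_Na))$ converges in $C^2_{\rm loc}$ to an analytic function of $a$. This limit is nonconstant, because $a\mapsto y_\infty(a,\varphi+\omega a)$ is onto. Apply (T2).
- Suppose $|\omega_N|\to\infty$. Cut the line into periods of $\varphi_N+\omega_Na$. On the period containing a given $a$, use this angle as the integration variable. The phase then converges in $C^2$ to $\Theta(y_\infty(a,\cdot))$. By (T2), the average over that period tends to zero for almost every $a$. Apply dominated convergence.

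**Step 4: The new mean.** We distinguish three kinds of lines.

On lines over the cubes, use (9) and the fact that $F^+_\infty\to\rho'$ uniformly as $\tau\to0$. All functions involved are bounded there by $C(1+|a|)^{-4D}$.

On almost every line outside $\Omega$, $F$ does not depend on $\varphi$. There $g_N\to\rho$ uniformly, and so $\rho_N^+\to\rho'$, with the same kind of bound on each line.

The remaining lines are controlled by (8). Indeed, on every line outside the cubes,
$$\int(1+|x|^2)\rho_N^+\,da=(2+|p|^2)I_0,\qquad\int\rho_N^+\log\frac{\rho_N^+}{\mathcal N}\,da=\int g_N\log\frac{g_N}{\mathcal N}\,da-\Psi[g_N].$$
Both quantities are $O((1+|p|)^{-D})$, uniformly in $N$, $\tau$ and the cubes. The same holds for $\rho'$. Dominated convergence now gives
$$\int(1+|x|^2)|\rho_N^+-\rho'|\approx0,\qquad\mathcal L(\rho_N^+)\approx\mathcal L(\rho')=\mathcal L(\rho)-\Delta_\rho(v).\tag{11}$$
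Together with $G(0)\approx\Delta_\rho(v)$, this proves item 3.

For almost every $p$, the pair $(\tilde m,\tilde\sigma)$ tends to the pair $(m,\sigma)$ of $\rho$, uniformly in $\varphi$, as $N\to\infty$ and then $\tau\to0$. By Lemma 3 and dominated convergence over the lines,
$$\limsup_M\|(T^+_{n+1})_\sharp\rho-\rho'\|_{L^1}\approx0 .$$
With (11), this proves item 4.

**Step 5: Conditions (S3) and (S4).** Define
$$r_N=\int\sup_{\varphi,\omega}\Psi\big[a\mapsto F_N^+(p+av,\varphi+\omega a)\big]\,dp .$$
The integrand vanishes outside the cubes, and $\Psi[\rho']=0$ on every line. So (10) and (T1) give $r_N\approx0$.

On the other hand, $\rho'\ne\mathcal N$ by (S4). By Lemma 1, some block improves the loss of $\rho'$. We may take its $s,t$ bounded, by replacing it with the identity on lines where they are large. The improvement achieved by this fixed block is the expectation of a function of quadratic growth. By (11), $\max\Delta_{\rho_N^+}$ is therefore bounded below by a positive constant depending only on $\rho'$.

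Now fix $\eta_0$, then $\tau$, then any large $N$, so that items 1–4 hold and
$$r_N<\max\Delta_{\rho^+},\qquad\rho^+:=\rho_N^+.$$
Let $v^+$ maximize $\Delta_{\rho^+}$. Each $F_N^+(\cdot,\varphi)$ has conditional mean zero and variance one along $v$. Thus $\Delta_{\rho^+}(v)=0$, so $v^+\ne v$ and $\partial_{v^+}\psi_v\not\equiv0$.

Consider the gain of $f^M_{n+1}$ along directions $w_M\to w$. If $M|\Pi_vw_M|\to\infty$, it tends to $\Delta_{\rho^+}(w)$ by (T2) and (T1). If $M\Pi_vw_M\to c$, the phase on the line over $p$ is $M\psi_v(p)+a\,p\cdot c+o(1)$, so the limit superior is at most $r_N$. Passing to subsequences proves (S3).

The new densities are proportional to $f=f^N$ outside a compact set, so they are flow-free outside a compact set. For large $|p|$, we have $\rho^+=(T_{f_n,v})_\sharp f_n$. Suppose that the smooth block $T_{\rho^+,v^+}$ mapped $\rho^+$ to $\mathcal N$. Then $f$ would agree with a smooth flow of $n+2$ blocks on an unbounded open set, which is impossible. This proves (S4).

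**Step 6: Condition (S5).** Let $Z$ be the union of the lines parallel to $v$ on which $b_N\not\equiv0$. It is open and nonempty, and $F_N^+$ does not depend on $\varphi$ outside $Z$. We show that almost every $x^+=p+av\in Z$ is good.

Put $\xi=\Pi_{v^+}x^+$. For almost every $x^+\in Z$, we have $\xi\cdot v\ne0$, the function $y_N(a,\cdot)$ is nonconstant, and (7) holds almost everywhere on the line over $p$. So we can choose $\varphi$ such that
$$\partial_\varphi y_N(a,\varphi)\ne0\quad\text{and}\quad B_f(x,p)>0,\qquad x=p+y_N(a,\varphi)v .$$
Let $(x',\xi',M\psi_v(x'))$ be close to $(x^+,\xi,\varphi)$, and let $M$ be large. The preimage of $x'$ under block $n+1$ is then close to $x$. Let $\tilde\xi$ be the pull-back of the covector $\xi'$ by this block. By Lemma 3, up to errors that are small with the neighbourhood and with $1/M$,
$$\tilde\xi\cdot v=\frac{\xi\cdot v}{\tilde\sigma},\qquad\frac{\tilde\xi}{M}=-\frac{(\xi\cdot v)\,\partial_\varphi y_N}{\tilde\sigma}\;p .$$
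Both right-hand sides are nonzero.

For step $n+1$, a direction $w$ with $\tilde\xi\cdot w=0$ therefore has distance at least $\delta/M$ from $v$, for a fixed $\delta>0$. Lemma 3 bounds its margin from below.

For a step $j\le n$, we have $p\cdot J_j(x)v_j\ne0$, and the Jacobians converge by Lemma 2. A direction with $\tilde\xi\cdot J_jw=0$ thus stays at a fixed distance from $v_j$. Lemma 2 bounds its margin from below.

The constant $\Lambda$ is bounded by (S1), so $x^+$ is good. By Fubini's theorem, almost every line parallel to $v^+$ that meets $Z$ contains a good point.

If $D=2$ and $N$ is large, $Z$ contains an open strip over part of the far cube. Every line parallel to $v^+$ crosses this strip. The strip avoids the image of $\{|x|\le n+1\}$ for large $M$, because the first $n$ blocks converge and the last changes $p$ negligibly on compact sets. This proves (S5). □

### A.6 Proof of Theorem 1

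*The first stage.* By (T5), choose a small $h$ such that $(1+h)\rho$ and all $(1+h)g_N$ are flow-free. Multiply $F$ by $1+h$ and normalize. This preserves tameness and changes the quantities in the theorem arbitrarily little, so we keep the notation.

By (T2), the normalizing constants of $g_N$ tend to one. By (T2) and (T1), $\Delta_{g_N}(w_N)\to\Delta_\rho(w)$ whenever $w_N\to w$. For $n=0$ the budget equals $1/2$, so every point is good. Hence $(g_N)$ is a $0$-stage, with $v$ any maximizer of $\Delta_\rho$.

*The induction.* Fix a small $\varepsilon'>0$. Given the $n$-stage, let $\rho_n$ be its mean. For $n\ge1$, let $\kappa_n>0$ be an eventual lower bound for its margins at distance at least $1/n$. Apply Lemma 4 with
$$\eta_n=2^{-n-2}\min(\varepsilon',\kappa_1,\dots,\kappa_n).$$
Choose the member $f^{(n)}$ of the $n$-stage with index so large that the lemma applies, the bound $\kappa_n$ holds, and the conclusions of the preceding application hold. We also require its blocks to satisfy
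$$\|(T_{j+1})_\sharp\rho_j-\rho_{j+1}\|_{L^1}<\eta_j\qquad(j<n).\tag{12}$$
For $j=n-1$ this is item 4 of Lemma 4. For smaller $j$ it persists because the earlier blocks converge.

*The limit.* By item 1 of Lemma 4, $f^{(n)}/f^{(0)}$ converges uniformly. The limit $\mu$ of $f^{(n)}$ is a positive continuous density, and it satisfies claim 1 for small $\varepsilon'$. If $D=2$, then $\mu$ is proportional to $f^{(n)}$ on $\{|x|\le n\}$, so it is smooth.

By item 2, $f_j^{(n)}$ converges in $\|\cdot\|$ to some $\mu_j$, and the gain functions converge uniformly. We check by induction that $\mu_j$ is the $j$-th iterate of training on $\mu$. Assume this for $\mu_{j-1}$, which is then positive and continuous.

For $n\ge j$, the gains of $\mu_{j-1}$ and $f^{(n)}_{j-1}$ differ by at most $\sum_{k\ge n}\eta_k\le\kappa_n/4$. So every maximizer of $\Delta_{\mu_{j-1}}$ lies within $1/n$ of the $j$-th direction of $f^{(n)}$. As $n$ is arbitrary, the maximizer is unique and these directions converge to it. The functions $m$ and $\sigma$ then converge locally uniformly, which gives $\mu_j=(T_j)_\sharp\mu_{j-1}$. This proves claim 2. By Scheffé's lemma, (12) holds for the limiting blocks with $\le$ in place of $<$.

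*The bounds.* Items 2 and 3 give
$$\Delta_{n+1}\le\mathcal L(\rho_n)-\mathcal L(\rho_{n+1})+\sum_{k\ge n}\eta_k .$$
Summing over $n$ and using $\sum_k(k+1)\eta_k\le\varepsilon'$ proves claim 3. Item 3 also gives $\mathcal L(\rho_n)\le\mathcal L(\rho)+\varepsilon'$. Total variation is invariant under bijections, so (12) and Pinsker's inequality [15] yield
$$d_{\rm TV}(\nu_n,\rho)=d_{\rm TV}\big(\mathcal N,(\Phi_n)_\sharp\rho\big)\le\sqrt{(\mathcal L(\rho)+\varepsilon')/2}+\varepsilon' .$$
This proves claim 4. □

### A.7 Proof of Corollaries 1 and 2

*Corollary 1.* Example 1 satisfies the hypotheses of Theorem 1. In particular, $g_N$ has Gaussian tails and polynomially bounded logarithmic derivatives, so it is tame.

Under $\rho$, the variables $x_1,\psi(x),x_3,\dots,x_D$ are independent. All but the first are standard normal. The first has the law of $\zeta X+q(U)$, with $X$ standard normal and $U$ an independent uniform angle. Write a centred normal variable $Y$ of variance $1-\zeta^2$ as a function of $U$. Convexity of the KL divergence gives
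$$\mathcal L(\rho)\le\frac{\mathbb E(q(U)-Y)^2}{2\zeta^2}+\frac{\delta^2D^2}2 .$$
For fixed $\zeta$ this can be made arbitrarily small, since smooth periodic functions are dense in $L^2$.

Let $S=\{|x_1-q(N\psi(x))|\le\sqrt\zeta\}$. Chebyshev's inequality gives $g_N(S)\ge1-\zeta$. Independence under $\rho$ gives $\rho(S)\le\sqrt\zeta+d_{\rm TV}(\rho,\mathcal N)$. Therefore
$$d_{\rm TV}(g_N,\mathcal N)\ge1-\zeta-\sqrt\zeta-2d_{\rm TV}(\rho,\mathcal N).$$
Choose $\zeta$ small, then $q$ and $\delta$, and apply Theorem 1 with a sufficiently small tolerance. This gives items 2 and 3. Item 1 follows from $\mathcal D_{\rm KL}(\mu\|g_N)\le\log(1+\varepsilon)$.

The lower bound on the loss follows from the Bretagnolle–Huber inequality $d_{\rm TV}^2\le1-e^{-\mathcal D_{\rm KL}}$ [15]. Total variation is weakly lower semicontinuous, so every weak limit of models $\nu_n$ lies within $\varepsilon$ of $\mathcal N$. It therefore differs from $\mu$.

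*Corollary 2.* Take $\psi$ as in Example 1, and $F=f(x)\chi(\varphi)$ with $\chi=1+0.95\,\eta\cos\varphi$. Then $\rho=f$ and all $g_N$ are tame. By (T2),
$$\mathcal L(g_N)\to\mathcal L(f)+\langle\chi\log\chi\rangle,\qquad\langle\chi\log\chi\rangle\ge(0.95\,\eta)^2/4>\eta^2/5 .$$
Apply Theorem 1 with a small tolerance $\varepsilon$. Since $\|g_N\|$ is bounded, $\mathcal L(\mu)=\mathcal L(g_N)+O(\varepsilon)$ uniformly in $N$. The total gain is at most $\mathcal L(f)+\varepsilon$, and (2) gives the claim. □
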